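# THE EXPONENT OF DYNAMIC PROGRAMMING FOR OPTIMAL B-TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix integers $a\ge2$ and $b\ge 2a-1$, and let $\alpha=\min\{3,\,1+\log_a b\}$. We show that the smallest pure dynamic program, or $(\min,+)$ circuit, computing the cost of an optimal $(a,b)$-tree on $N$ weighted keys has size $N^{\alpha\pm o(1)}$. The exponent is $1+\log_2 3$ for 2-3 trees and $3$ for 2-3-4 trees. The lower bound needs no unproved hypothesis and no missing-key weights. It comes from a reduction of minimum-weight $k$-clique on $O(n)$ vertices to an instance with $n^{k/\alpha+O(1)}$ keys. For polynomially bounded integer weights we also construct an optimal tree in time $O(N^{1+\log_a b-0.0001})$, using fast $(\min,+)$ products. For B-trees of every fixed order, this is polynomially faster than any pure dynamic program.

**Key words.** optimal weighted B-trees, dynamic programming, lower bounds, tropical circuits

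**1. Introduction.** Many different B-trees hold the same keys, and when the keys have unequal access frequencies we want the one with the fewest expected page accesses. This paper determines how much dynamic programming is needed to find it, for every fixed pair of bounds $a,b$ on the number of children of a page. Section 2 gives the definitions. Section 3 reviews a program of size $O(N^{1+\log_a b})$ and improves the exponent for polynomially bounded integer weights. Section 4 states the reduction from cliques and deduces that $\min\{3,1+\log_a b\}$ is the exact exponent for $(\min,+)$ circuits. The reduction is proved in §§ 5–8.

Knuth [9] constructed optimal binary search trees in quadratic time. Gotlieb [6] gave a cubic algorithm for multi-way trees, showed that Knuth's speed-up fails when missing-key weights are present, and reported that his method also yields optimal weighted B-trees. Vaishnavi, Kriegel and Wood [11] obtained cubic algorithms independently and asked whether they are optimal. For B-trees of order $m$, Huang and Viswanathan [7] gave an $O(mN^3\log N)$ algorithm. The best earlier bound known to us is Becker's $O(mN^{2+\log 2/\log(m+1)})$ [3], for pages holding $m$ to $2m$ keys. The first program of § 3 follows his key-by-key approach, with a slightly sharper count.

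Circuits as a model of dynamic programming are treated by Jukna [8], and our last counting step is Schnorr's argument for cliques [10]. Abboud, Backurs and Vassilevska Williams [1] used cliques to explain the cost of another interval recurrence, parsing. Our faster algorithm uses the $(\min,+)$ product of Alman and Vassilevska Williams [2], in the spirit of the blocking of convolutions in [4].

**2. The problem.** The keys $1,\dots,N$ have weights $p_x\ge0$, and the missing-key ranges have weights $q_0,\dots,q_N\ge0$. An *$(a,b)$-tree* is a multi-way search tree whose $N+1$ leaves have equal depth, whose root has from $2$ to $b$ children, and whose other pages have from $a$ to $b$ children. B-trees [5] are the cases $b=2a-1$ and $b=2a$. If there are $H$ levels of pages, with the root on level one, the cost is

$$\sum_x p_x\,\mathrm{level}(x)+H\sum_j q_j .$$

An optimal tree minimizes this over all heights $H$. Throughout, $a$ and $b$ are fixed, $\rho=\log_a b$, and $\alpha=\min\{3,1+\rho\}$.

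The *height* of key $x$ is $\eta_x=H-\mathrm{level}(x)$. We add *sentinels* $0$ and $N+1$ of height $H$. An *$l$-node* is an interval $(x,x']$ between consecutive positions of height at least $l$. Its *degree* is the number of $(l-1)$-nodes in it. A tree is *strict* if the root also has degree at least $a$. Strict trees of height $H$ exist whenever $a^H\le N+1\le b^H$. For fixed $H$, minimizing the cost means maximizing the *gain* $\sum p_x\eta_x$.

A *$(\min,+)$ circuit* has binary minimum and addition gates, and its inputs are the weights and real constants. It must output the optimal cost for all nonnegative weights. Such circuits include the usual recurrences, but not programs that branch on comparisons, as Knuth's speed-up does.

**3. A dynamic program and a refinement.** Let $c_l(x)$ count the keys of height $l$ up to $x$ that follow the last position of greater height. The *address* of $x$ is $s(x)=\sum_l c_l(x)b^l$. Key $x$ may receive height $\eta$ exactly when

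$$c_\eta(x-1)\le b-2\quad\text{and}\quad c_l(x-1)\ge a-1\ \text{ for } l<\eta .$$

Digit $\eta$ then increases by one and the lower digits become zero. For $l<\eta$, the $(l+1)$-node ending at $x$ has degree $\deg_l(x)=c_l(x-1)+1$.

**THEOREM 1.** *The optimal cost has $(\min,+)$ circuits of size $O(N^{1+\rho})$ and of size $O(N^3\log N)$.*

*Proof.* Trees of height $H$ are paths through the pairs $(x,s)$, starting at $(0,0)$ and ending at an address whose open pages have legal degrees. Height $\eta$ is available at a fraction at most $(1-1/b)^\eta$ of the addresses, so there are $O(Nb^H)$ transitions. Since $2a^{H-1}\le N+1$, the sum of $b^H$ over feasible heights is $O(N^\rho)$. The second circuit is the usual recurrence indexed by an interval, a height and a number of subtrees [7]. $\square$

**THEOREM 2.** *If the weights are integers bounded by a polynomial in $N$, an optimal $(a,b)$-tree can be constructed deterministically on a word RAM in time $O(N^{1+\rho-0.0001})$.*

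*Proof.* The $(\min,+)$ product of two $m\times m$ matrices of polynomially bounded integers takes deterministic time $O(m^{2.9995})$ [2, Theorem 2].

Fix $H$. We advance the vector of best costs, indexed by address, through $B=\lceil N^{1/3}\rceil$ keys at a time. Let $j$ be least with $a^j>B$. Then $b^j=O(N^{\rho/3})$, and a batch contains at most one key of height at least $j$.

Treat separately each value $\eta$ of the greatest height in the batch, and each pair of initial and final values of digit $\eta$. The digits above $\eta$ do not change. If $\eta>j$, digits $j,\dots,\eta-1$ need only be at least $a-1$ initially, and they end as zero, so we first minimize over them.

Put $i=\min\{\eta,j\}$. It remains to multiply a matrix with $O(N^\rho/b^i)$ rows and $b^i$ columns by a $b^i\times b^i$ transfer matrix. By splitting at the first key of height $\eta$, the transfer matrix factors into a $b^i\times B$ matrix and a $B\times b^i$ matrix. One backward and one forward pass from each key compute both factors in time $\tilde O(B^2b^j)$.

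If $b^i<N^{1/4}$, form the transfer matrix and apply it directly, in time $O(N^{\rho+1/4})$. Otherwise pad to $\Theta(N^\rho/b^i)$ rows and apply the factors in turn, cut into squares of side $N^{1/4}$. This takes time $O(BN^{\rho-1/8000})$. Summing over batches and heights gives $\tilde O(N^{1+\rho-1/8000})$.

To recover the tree, store the vector after each batch and trace one optimal entry backward. This costs $\tilde O(N^\rho+B^2b^j)$ per batch. $\square$

For B-trees $\rho\le2$, so the exponent is below $\alpha$. It is below $2$ when the order is sufficiently large. The improvement is theoretical only.

**4. Cliques and the lower bound.** Consider the complete $k$-partite graph with $n$ vertices in each part. A clique takes one vertex from each part. Under edge weights $y$, its weight is the sum over its edges.

**THEOREM 3.** *There is a constant $\gamma=\gamma(a,b)$ with the following property. Let $k$ be fixed and sufficiently large, let $n$ be sufficiently large, and let $n^{k/\alpha+\gamma}\le N\le 2n^{k/\alpha+\gamma}$. In time $Nn^{O(1)}$, with exponent independent of $k$, one can construct an integer $c$, an integer vector $p^0$ with entries $n^{O(k)}$, and a matrix $\Phi$ with entries $0,\pm1$, such that for all edge weights $y$ in $[-1,1]$:*

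*(i) the $N$ key weights $p=p^0+\Phi y$ are nonnegative;*

*(ii) with all $q_j=0$, the optimal $(a,b)$-tree costs $c$ plus the minimum weight of a clique.*

By scaling, any $O(N^{\alpha'})$ algorithm for polynomially bounded integer weights solves minimum-weight $k$-clique, with such weights, in time $n^{k\alpha'/\alpha+O(1)}$. This applies to algorithms that branch as well. Every improvement on $\alpha$ therefore improves on exhaustive search for cliques, as the method of [2] does. For circuits the conclusion is unconditional.

**THEOREM 4.** *The smallest $(\min,+)$ circuit for the cost of an optimal $(a,b)$-tree has size $N^{\alpha\pm o(1)}$, even if all missing-key weights are zero.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, substitute $p^0+\Phi y$ into a circuit. Near $y=0$, each gate $g$ computes a constant plus $\min_{z\in Z_g}\langle z,y\rangle$, where $Z_g$ is a finite set of integer vectors. Inputs have singleton sets. An addition forms a sumset, and a minimum forms a union or selects one operand.

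By Theorem 3, the output set $Z$ has the same convex hull as the edge-incidence vectors of the cliques. These are $0$-$1$ vectors, so $Z$ consists of exactly those $n^k$ vectors. The edges of two cliques contain no third clique. Hence $z_1+z_2=z_3+z_4$ in $Z$ implies $\{z_1,z_2\}=\{z_3,z_4\}$.

Every gate contributing to the output has a translate of $Z_g$ inside $Z$. By the property just noted, this translate is unique if $|Z_g|\ge2$, and every contributing addition has a singleton operand. Trace an element of $Z$ down through the gates with $|Z_g|\ge 2$. It ends at a minimum gate, where a singleton operand supplies it. Each such gate accounts for at most two elements, so there are at least $n^k/2$ gates. This is $\Omega(N^{k/(k/\alpha+\gamma)})$, and $k$ can be arbitrarily large. $\square$

*Proof outline for Theorem 3.* Lemma 1 lets us prescribe the height. Lemma 2 makes the lowest levels of the tree follow a path in a layered graph of our choice. In § 7 that graph operates a register and a stack. The register is the offset of page boundaries from their scheduled positions, and has about $N$ values. The stack is the address, and has up to about $N^\rho$ values. Filling it requires pages of degree $a$ on many levels in some regions and pages of degree $b$ on those levels in others. The potential of § 6 shows how varying the weights forces these degrees, and § 8 proves that no departure from the intended trees is profitable.

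**LEMMA 1.** *Suppose $a^H\le N+1\le b^H$. One can append $O(N)$ keys, with weights depending only on $H$ and $\sum p_x$, so that the optimal cost is a known constant minus the greatest gain of a strict tree of height $H$ on the original keys. Any number up to $b^H-a^H$ of further keys may be added.*

*Proof.* For $i=1,\dots,H+1$, in order, append a class of $b-1$ keys of weight

$$w_i=(4b)^{H+1-i}\Big(2(H+1)\sum p_x+2\Big).$$

Before each key of class $i$ put $a^{H+1-i}-1$ keys of weight zero, except that the original keys take the place of the very first group. There is a tree in which class $i$ fills the rightmost page on level $i$, for every $i$.

In any other tree, let $i$ be the first class not so placed. All keys of classes $i,i+1,\dots$ have level at least $i$, and some key of class $i$ is deeper. This loses $w_i$. Later classes save at most $(b-1)\sum_{r\ge1}r(4b)^{-r}w_i<w_i/3$, and the original keys save less than $w_i/2$.

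Optimal trees therefore have the stated rightmost path. Their height is $H+1$, and their first subtree is an arbitrary strict tree on the original keys. Further keys of weight zero can go in the second group. $\square$

**5. Simulating a layered graph.**

**DEFINITION 1.** A *program* is a directed graph with layers $0,\dots,M+1$, also called *times*, whose edges go from one layer to the next. Each layer has from $1$ to $V$ vertices, and the first and last have one. The program specifies a height $h\le V$, a *scale* $\omega_t>0$ for each layer, a *payoff* $f_v(\eta)=P_v\eta-Q_v$ for each inner vertex, and a value $\mathrm{val}(e)$ for each edge. It is *$\xi$-smooth* if, for $v$ in layer $t$ and $e$ leaving that layer, the numbers $\omega_{t+1}$, $P_v$ and $(a-1)Q_v$ are within $\xi\omega_t$ of $\omega_t$, and $|\mathrm{val}(e)|\le\xi\omega_t$.

**DEFINITION 2.** A *trial* chooses a vertex $v_t$ in each layer, multiplicities $m_1,\dots,m_M\in\{0,1,2\}$, and a strict tree of height $h$ whose keys are $m_t$ copies of $v_t$, in order of time. It has a *fault* at $t$ if $v_tv_{t+1}$ is not an edge, and a *slip* at $t$ if $m_t\ne1$. For given $\Delta$ and $\theta$, its value is

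$$\sum_{\text{keys}}f_v(\eta)+\sum_{\text{edges }v_tv_{t+1}}\mathrm{val}(v_tv_{t+1})-\Delta\sum_{\text{faults}}\omega_t-\theta\sum_{\text{slips}}\omega_t .$$

A *run* is a trial without faults or slips.

**LEMMA 2.** *Let $\Delta\ge1$ be an integer, and let $W=2^\Delta V$ be sufficiently large. There is $G=O(\log W)$, with $a^G>W^7$, such that the following holds for $\theta=W^{-3}/3$ and $\xi=b^{-2G}$. From a $\xi$-smooth program one can compute, in $MW^{O(1)}$ operations, a number $\Gamma$ and positive weights on $O(Ma^G)$ keys for which*

$$\text{best value of a run}\ \le\ (\text{best gain of a strict tree of height }G+h)-\Gamma\ \le\ \text{best value of a trial}.$$

*Each $\mathrm{val}(e)$ is added to one weight and subtracted from another. Nothing else depends on the edge values.*

*Proof.* **Phases.** Choose $V$ binary words of length $\lambda=O(\log W)$, with equally many ones and pairwise distance at least $4a\Delta$. A greedy code with complements appended will do. Name the vertices of each layer by distinct words, and put

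$$g=6\lambda+1,\qquad A=a^g,\qquad F=\sum_{i<2\lambda}a^{3i+2}.$$

Write the word of a vertex in bits $0,\dots,\lambda-1$ if its layer is even, and in bits $\lambda,\dots,2\lambda-1$ otherwise. Its *phase* $\varphi(v)$ is the sum of $a^{3i}$ over its nonzero bits $i$. The phase of an edge is the sum of the phases of its ends. All phases are less than $A/a$.

Let $\mathrm{dig}_a$ denote the digit sum in base $a$. For any two phases,

$$\mathrm{dig}_a(F+\varphi'-\varphi)=2\lambda+\#\{\text{bits turned on}\}+(2a-3)\,\#\{\text{bits turned off}\}.$$

This is a constant $E_1$ from the tail of an edge to the edge, and a constant $E_2$ from the edge to its head. Replacing the tail or head by another vertex of its layer increases it by at least $4a\Delta$. Since digit sums are subadditive, we also have $\mathrm{dig}_a((\varphi'-\varphi)\bmod A)\ge4a\Delta$ for distinct vertices of a layer and for distinct edges leaving a layer.

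The *excess* of a node is its degree minus $a$. If $(x,x']$ consists of $r$ whole $g$-nodes, and its $(l+1)$-nodes have total excess $e_l$, then

$$x'-x=rA+\sum_{l<g}e_la^l. \tag{1}$$

Its *low excess* $\sum_{l<g}e_l$ is therefore at least $\mathrm{dig}_a((x'-x)\bmod A)$, with equality only if the $e_l$ are those digits.

**Layout.** Let $D=a^{G-g}$ be the least power of $a$ above $W^7$. Step $t$ consists of $D$ *blocks* of $A$ positions, numbered from $0$, with a filler of $F$ positions after each of blocks $\lfloor D/4\rfloor$ and $\lfloor 3D/4\rfloor$. Block $0$ is the *port block* of layer $t$. One block near $D/2$, with number congruent to $1$ modulo $a$, is the *value block*. These two blocks and the fillers divide the other blocks into four *zones*, each with at least $D/5$ blocks.

Blocks between the fillers *allow* the phases of the edges leaving layer $t$. Every other block allows the phases of the vertices whose port block is nearest. The *site* of $v$ is offset $\varphi(v)$ in its port block. The sites of layers $0$ and $M+1$ are the sentinels.

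Put $\beta=W^{-6}$ and $\beta'=W^{-3}$. Every position of step $t$ has base weight $\omega'_t=(1-\beta')\omega_t$. In each block, except the two containing sentinels, each allowed phase $\varphi$ has a *dipole*: an amount added at offset $\varphi$ and subtracted at offset $\varphi+A/a$. The amount is $\beta\omega_t$ in a zone and $P_v-\omega'_t$ in a port block. In a value block it is a number $\pi(e)$ chosen below. Call a quantity *small* if it is $O(V^2G^2\beta)\omega_t$, which is $o(\beta'\omega_t)$.

**Accounting.** Call a key of height at least $G$ a *port*, and write $\bar\eta=\min\{\eta,G\}$. The ports, with heights $\eta-G$, form a strict tree of height $h$. Up to a constant, the gain is

$$\sum_{\text{ports }x}\Big(p_x(\eta_x-G)-\frac{\omega'(x)}{a-1}\Big)+\sum_{G\text{-nodes }I}B(I)+\sum_x\big(p_x-\omega'(x)\big)\bar\eta_x , \tag{2}$$

where $\omega'(x)$ is the base weight and, for $I=(x,x']$,

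$$B(I)=\frac{\omega'(x')}{a-1}+\sum_{z\in I}\omega'(z)\Big(\bar\eta_z-\frac1{a-1}\Big).$$

If the subtree $I$ has total excess $e$, it has $\sum_{z\in I}\bar\eta_z=(|I|-1-e)/(a-1)$ pages. Thus $B(I)=-e\,\omega'/(a-1)$ when the base weight is constant. Since $|I|\le b^G$, its variation causes only a small error for each step that $I$ meets.

A block is *regular with phase $\varphi$* if, at every offset $z$, the height truncated at $g$ equals the exponent of $a$ in $z-\varphi$ truncated at $g$. It is *good* if, in addition, $\varphi$ is allowed. A $g$-node with low excess $e\ge1$ meets at most $3e$ blocks, and blocks meeting no such node are regular.

Consider the last sum in (2). In a good block only the dipole of phase $\varphi$ contributes. It gives its amount times $\bar\eta-g+1$, where $\bar\eta$ is taken at offset $\varphi$. A regular zone block that is not good contributes at most zero. Any block contributes at most $V^2G$ times its largest amount in absolute value.

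A step has at most $(D+1)/a^i+1$ keys of height at least $g+i$. Its zones therefore contribute at most

$$\beta\omega_t\Big(\frac{aD}{a-1}+O(G)-\#\{\text{zone blocks not good}\}+V^2G\,\#\{\text{irregular zone blocks}\}\Big). \tag{3}$$

If the site of $v$ is a port in a regular block, its term in the first sum of (2), together with the dipoles of the block, equals $f_v(\eta-G)+\zeta(v)$. Here $\zeta(v)$ depends only on $v$, and differs by a small amount from

$$\zeta_t=\beta'\omega_t\Big(\frac1{a-1}+G-g+1\Big).$$

For the sentinels take both quantities to be zero.

**Clean steps.** Step $t$ is *clean for* $e=vv'$ if the sites of $v$ and $v'$ are sentinels or ports in regular blocks, the value block is regular with phase $\varphi(e)$, and the low excess between the sites is $E_1+E_2$. By (1), the sites then enclose exactly $D$ $g$-nodes, and the key at offset $\varphi(e)$ of the value block has height exactly $g$. So that block contributes exactly $\pi(e)$.

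A clean step exists for every edge. Give all nodes degree $a$, except within the two $g$-nodes crossing the fillers. There, place each digit in (1) as the excess of one node. This is legal because $b\ge2a-1$, and all but four zone blocks are good.

The *score* of a clean step is $B(I)$, plus the contributions of its zones and value block, plus $\zeta(v')-\zeta_{t+1}$. Put

$$\Gamma_t=\big(aD\beta\omega_t-(E_1+E_2)\omega'_t\big)/(a-1).$$

Choose $\pi(e)$ so that the best score for $e$ is exactly $\Gamma_t+\mathrm{val}(e)$. By (3) and the step just exhibited, $\pi(e)$ is small. The program of § 3, also counting excess, computes it in $W^{O(1)}$ operations.

Let $\Gamma$ be the constant omitted from (2) plus $\sum(\Gamma_t+\zeta_t)$. Joining best clean steps along a run proves the first inequality.

**Arbitrary trees.** In each zone that has a good block, choose one, and call its key of height at least $g$ the *checkpoint*. The sentinels also count as checkpoints. Between checkpoints of neighboring zones, the low excess is at least a quota: $E_1$ or $E_2$ across a filler, and zero otherwise. Call the remainder *surplus*. Inconsistent phases give surplus at least $4a\Delta$.

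An *accident* is a zone with no checkpoint, or a neighboring pair with positive surplus. Let $v_t$ be the vertex named by the first zone of step $t$, or any vertex if that zone has no checkpoint. Call an inner layer $t$ *displaced* if the site of $v_t$ is not a port.

A step with no accident in or next to it, and with neither end displaced, is clean for $v_tv_{t+1}$. It scores at most $\Gamma_t+\mathrm{val}(v_tv_{t+1})$. By (3), every other step contributes at most $\Gamma_t$ plus a small amount, apart from the following effects of accidents.

An accident affects $O(1)$ steps, whose port and value blocks gain at most $O(V^2G\beta')\omega_t=o(\omega_t)$. A missing checkpoint saves $O(G)$ units of quota but loses $W\omega_t/5$ in (3). Each unit of low excess outside the quotas loses $\omega_t'/(a-1)$ and gains $o(\omega_t)$ through irregular blocks. Thus each accident loses at least $\omega_t/a$ net. A missing checkpoint or an inconsistent pair loses at least $3\Delta\omega_t$.

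Every fault requires an accident of one of these last two kinds, and each accident serves at most two faults. The accidents therefore pay all fault charges, with $\Omega(\omega_t)$ left for the neighboring steps.

Assign each port to the layer with the nearest chosen site. This defines the multiplicities and hence a trial. Ports are at least $a^G$ apart, while consecutive sites are $(1+O(1/D))a^G$ apart. It follows that:

- $m_t\le2$, and $m_t=1$ unless $t$ is displaced;
- if $m_t=2$, then $t+1$ is also displaced and $m_{t+1}\le1$.

Since $h\le V$, the term of a port in (2) is at most $f_{v_t}(\eta-G)+\beta'\omega_t/(a-1)$ plus a small amount. The quantity $\zeta_t$ allows for one such port, so a second gains at most $(1+o(1))\beta'\omega_t$ beyond its payoff. On the other hand, a displaced layer away from accidents has a good port block whose site has height below $G$. This loses at least $(\beta'-\xi)\omega_t$.

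Share the gain of a second port between $t$ and $t+1$. Every displaced layer then loses at least $(\frac12-o(1))\beta'\omega_t$. This pays its slip charge and the adjacent small terms, and proves the second inequality. $\square$

**6. A potential for addresses.** A *rate* $w\in[b^{u-1},b^u]$ has *regime* $u$. Its radices are $r_l=a$ for $l<u$ and $r_l=b$ for $l\ge u$. Put $S(l,u)=r_0\cdots r_{l-1}$ and

$$\kappa_l(w)=\frac{w-b^l}{b-1}\quad(l\ge u),\qquad \kappa_l(w)=\frac{\kappa_{l+1}(w)+w}{a}\quad(l<u).$$

Then $r_l\kappa_l-\kappa_{l+1}=w$ for all $l$. Each $\kappa_l$ is continuous in $w$, and is linear within a regime with slope in $[0,1]$. Also $|\kappa_0-w/(a-1)|\le2w/a^u$. If $w$ is at least $\varepsilon$ away from both ends of its regime, then

$$\kappa_l\ge\varepsilon/b\ \ (l<u),\qquad \kappa_u\le-\varepsilon/b,\qquad \kappa_l\le-b^{l-1}\ \ (l>u). \tag{4}$$

For a strict tree define the potential and the *penalty*

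$$\Psi_w(x)=\sum_l\kappa_l(w)c_l(x),\qquad \mathrm{pen}(x)=\sum_{l<\eta_x}\kappa_l(w)\big(\deg_l(x)-r_l\big).$$

Every term of the penalty is nonnegative, and a positive penalty is at least $\varepsilon/b$. Summing $r_l\kappa_l-\kappa_{l+1}=w$ over $l<\eta_x$ gives

$$w\eta_x-\kappa_0(w)=\Psi_w(x-1)-\Psi_w(x)-\mathrm{pen}(x).$$

Now take an $l$-node of a trial and regard it as a tree by itself. Its addresses start at zero, and its closing key counts as having height $l$. Suppose time $t$ has rate $w_t$, and let $x_t$ be the last key up to that time. Telescoping gives

$$\sum_{\text{interior keys}}\big(w\eta-\kappa_0(w)\big)=I_l(w_{\rm end})+\sum_t\big(\Psi_{w_{t+1}}-\Psi_{w_t}\big)(x_t)-\sum\mathrm{pen}, \tag{5}$$

where $I_l(w)=\kappa_0(w)-\kappa_l(w)-wl$. We call the middle sum the *drift*. Each of its terms is at most $bh|w_{t+1}-w_t|$ in absolute value.

We also use the counter $C_u(x)=\sum_l c_l(x)S(l,u)$. It satisfies

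$$(b/a)^uC_u(x)=s(x)+O(b^u). \tag{6}$$

Its increment at $x$ is $1-\sum_{l<\eta_x}S(l,u)(\deg_l(x)-r_l)$. For a key of regime $u$, (4) therefore gives

$$|C_u(x)-C_u(x-1)-1|\le (ba^u/\varepsilon)\,\mathrm{pen}(x), \tag{7}$$

$$(b/a)^{u+1}\big(C_{u+1}(x)-C_{u+1}(x-1)-1\big)\le b\,\mathrm{pen}(x). \tag{8}$$

**7. A program for cliques.** Put $K=\lceil(k+1)/\alpha\rceil$ and $J=\lfloor(\alpha-2)K\rfloor$. By adding parts with zero-weight edges, assume the graph has $2K+J$ parts. From now on $n\to\infty$ with $k$ fixed. The notation $\tilde O$ hides powers of $\log n$ and factors depending on $k$. Exponents written $O(1)$ never depend on $k$.

*Parameters.* Let $d$ be least with $b^d\ge n\log^2n$, and let $d'$ be greatest with $(b/a)^{d'}\le b^d$. Then $0\le d'-d\le d/(\rho-1)$ and $b^{d'}=n^{1+\Omega(1)}$.

Put $\iota(\sigma)=\lfloor b^d/2\rfloor+(b-a)\sigma$. By the pigeonhole principle, there is a set $\Sigma$ of $n$ integers in $[0,bdn)$ on which $\mathrm{dig}_b(\iota(\sigma))$ is constant. Name the vertices of each part by $\Sigma$, and fix $\sigma_0\in\Sigma$.

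We choose four integers depending only on $a$ and $b$, in order. The first, $\gamma_0$, is specified in Lemma 5. We use Lemma 2 with $V=n^4$ and $\Delta=\gamma_0d$, so $1/\xi=n^{O(1)}$. Choose $\gamma_1$ with $n^{1-\gamma_1}\le\xi$, put $\gamma_2=\gamma_1+2$, and take $\gamma_3$ sufficiently large in terms of these. Set

$$K'=K+\gamma_3,\qquad T=K'+J+\gamma_2+2,$$

$$u_j=\lceil\gamma_1\log_an\rceil+d'\max\{0,j-K'-1\},\qquad l_j=u_0+(\gamma_2+3)d'+jd,$$

and let $h=l_T$ and $R=S(l_K,u_0)$. The indices $1\le j\le T$ are *ranks*, and those above $K'$ are *outer*. From $J(d'-d)\le Kd$ and $(b/a)^{d'}\le b^d$ we get, for outer $j$,

$$b^{u_{j+1}}\le n^{-\gamma_3}b^{l_j},\qquad R\,(b/a)^{u_{j+1}}\le n^{-\gamma_3}b^{l_j}. \tag{9}$$

Let $\mu_j=n^{-\gamma_1}b^{u_j}$ for outer $j$, and $\mu_j=n^{-2}\mu_{j+1}$ for $j\le K'$. Let $\varepsilon_j=n^{-2}\mu_j$. Then

$$\tilde O(n)\,(\varepsilon_j+\mu_{j-1})=o(\mu_j). \tag{10}$$

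*Frames and cells.* A *frame* of rank $j$ is intended to be an $l_j$-node divided into $b^d$ pieces, each an $l_{j-1}$-node. A piece is either a frame of rank $j-1$ or a *cell*. A cell has a regime $u$ and an intended length $S(l_{j-1},u)$.

There is one frame of rank $T$, containing three of rank $T-1$. There are three frames of each rank from $T-1$ down to $K+1$, and four of each lower rank. The middle frame of rank $K+1$ contains two subframes, frames of rank $1$ contain none, and all the remaining frames contain one.

In a frame of rank $j$, a *long* cell has regime $u_j$ and length $bU_j$, where $U_j=S(l_{j-1},u_j)/b$. A *short* cell has regime $u_j+1$ and length $aU_j$. An *operation* with parameters $(\sigma,\delta)$ consists of

$$i_0-a\sigma+\delta\ \text{ long cells, followed by }\ i_1+b\sigma-\delta\ \text{ short cells}.$$

Its number of cells is a constant plus $(b-a)\sigma$, and its length is a constant plus $(b-a)\delta U_j$. These two quantities can thus be varied independently.

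From left to right, a frame of rank $j$ consists of:

1. if $j$ is outer, *ramp* cells of regimes $u_{j+1},u_{j+1}-1,\dots,u_j+1$;
2. an operation $(\sigma,0)$, with $\sigma\in\Sigma$;
3. its subframes;
4. an operation $(-\sigma',\delta)$, with $\sigma'\in\Sigma$ and $|\delta|<bdn$;
5. if $j$ is outer, ramp cells of regimes $u_j+1,\dots,u_{j+1}$.

For each operation fix $i_0,i_1\ge b^d/5$ so that items 1 and 2 have $\iota(\sigma)$ cells together, and so that the frame has $b^d$ pieces exactly when $\sigma=\sigma'$.

*The register.* Taking every $\delta=0$ gives each frame, ramp and operation a *scheduled* time interval, independent of the $\sigma$'s. Let $M+1$ be the total length. Since $(b/a)^{d'}>b^{d-1}$, every cell has length at most $b^{T+l_{K'}}$. Hence $M=n^{K+O(1)}$.

A delay of $\sum_{j\le K}z_j(b-a)U_j$ behind schedule, with $0\le z_j<bdn$, represents the *register* $(z_1,\dots,z_K)$. The representation is unique, and the delay is less than $R$.

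The parameters obey the following rules, in which $z$ is the register at the start of the operation.

- In the first three frames of rank $j\le K$, both $\sigma$ and $\sigma'$ are free, and $\delta=\sigma'-z_j$.
- In the fourth frame of rank $j\le K$, $\sigma=\sigma'=\sigma_0$ and $\delta=-z_j$.
- In the middle frame of rank $K'+i$, for $1\le i\le J$, we require $\sigma=z_i$ and $\delta=0$, while $\sigma'$ is free.
- All other frames are *idle*: $\sigma=\sigma'=\sigma_0$ and $\delta=0$.

Suppose $\sigma=\sigma'$ in every frame. The register then holds successively $0$, a tuple $X$, a tuple $X'$, a tuple $X''$, and $0$. Regard $X_1,\dots,X_J$, $X'$ and $X''$ as a clique. Each $X'_j$ is a parameter $\sigma$ while the register holds $X$. Each $X''_j$ is a parameter $\sigma$ while it holds $X'$. Each $X_i$ with $i\le J$ is a parameter $\sigma'$ while it holds $X''$.

Thus, for every pair of parts, there is an operation whose register and parameters determine both chosen vertices. Assign the pair to one such operation.

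*Vertices and edges.* Consider a cell, together with the parameters of its operation if it has one. Let $(t_1,t_2]$ be its interval when that operation, or the ramp itself, starts on schedule. The cell has an ordinary vertex at every time in $(t_1,t_2+R]$, and a *mark* at every time in $[t_2,t_2+R]$. The last cell ends instead at the single vertex of time $M+1$.

An ordinary vertex has edges to the vertices of the same cell, with the same parameters, at the next time. A mark, or the initial vertex, has edges to the ordinary vertices of the next cell at the next time, and parameters are retained within an operation. An edge entering an operation exists only if the delay represents a register and the parameters obey the rules. Its value is $-\tau$ times the weight of the graph edges assigned to that operation, where $0<\tau\le\varepsilon_1/n$. Other edges have value zero. Each layer has $\tilde O(n^3)\le V$ vertices.

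A mark has rank $j$ if it separates two pieces of a frame of rank $j$.

*Rates and payoffs.* In a frame of rank $j$, long cells have rate $b^{u_j}-\varepsilon_j$ and short cells have rate $b^{u_j}+\varepsilon_j$.

For a ramp of regime $u$, put $q=l_{j-1}-2$ and $L=S(q,u)$, so its length is $b^2L$. Its *window* begins $\lfloor3L/2\rfloor$ after its scheduled start and lasts $(b-1)L$ time steps. In a left ramp, the rate falls linearly during the window from $b^u-\varepsilon_j$ to $b^{u-1}+\varepsilon_j$, and is constant before and after. In a right ramp it rises between the same values.

By (9), $R=o(L)$, so layers in or near a window have a single vertex. In a window let $\omega_t$ be the rate. Between windows, all rates are close to one power $b^u$, which we take as $\omega_t$.

An ordinary vertex of rate $w$ has payoff $w\eta-\kappa_0(w)$. A mark of rank $j$ at scale $b^u$ has payoff

$$b^u\eta-\kappa_0(b^u)+\mu_j\big(\eta-l_{j-1}+\tfrac12\big)+\chi .$$

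Here $\chi=I_l(b^u)-I_l(w)$ if the mark ends a long or short cell of height $l$ and rate $w$, and $\chi=0$ if it ends a ramp. In (5), a mark or the final vertex takes the rate of its cell.

The program is $\xi$-smooth, because $h\mu_j/b^{u_j}$, $a^{-u_0}$, $1/L$ and $\tau k^2/b^{u_0}$ are all $o(\xi)$.

**DEFINITION 3.** A run is *honest* if every frame is a node with $b^d$ pieces as intended, and every cell is a node whose degrees are the radices of its regime.

In an honest run all cells have their intended lengths and $\sigma=\sigma'$ everywhere. Every honest run selects a clique, and every clique is selected by some honest run.

**8. Proof that an honest run is best.** Until the end of the section we omit edge values. The *loss* of part of a trial is the sum of its penalties, fault charges and slip charges.

**LEMMA 3.** *Consider a node containing the window of a ramp of regime $u$ in a frame of rank $i$. Let the window start at $t_0$ and have loss $\Lambda_0$. Let $\bar c_l$ be the mean of $c_l(x_t)$ over $t_0\le t<t_0+(b-1)L$. Let $\bar c_l^{\,*}$ be the mean of digit $l$, in the radices of regime $u$, over the $(b-1)L$ consecutive integers starting at $C_u(x_{t_0})$. Then*

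$$\sum_l|\bar c_l-\bar c_l^{\,*}|\le\frac{\Lambda_0+\varepsilon_i}{n\,b^u}.$$

*Proof.* By (7), and because a slip costs more than $\varepsilon_i$, the increments of $C_u(x_t)$ differ from $1$ by $O(a^u\Lambda_0/\varepsilon_i)$ in total. The multiset of its values differs from the stated interval in at most twice that many elements.

The $c_l(x)$ are the digits of $C_u(x)$ unless some $c_l(x)\ge a$ with $l<u$. Such a digit causes a penalty when its node closes. We always have $\sum_{l<u}c_la^l\le ba^u$, so any $ba^u+1$ consecutive unpenalized keys include one of height at least $u$. Hence a key with an oversized digit is followed, within $ba^u+1$ keys, by a penalty or by the end of the window. There are at most $b\Lambda_0/\varepsilon_i$ penalized keys.

Altogether $O(a^u(1+\Lambda_0/\varepsilon_i))$ times are exceptional, and each changes the sum by $O(h/L)$. Now use $b^u/\varepsilon_i=n^{O(1)}$ and $L/a^u=b^{q-u}\ge n^{\gamma_3-2}$. $\square$

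The drift of the window is the change of rate times $\sum_l\kappa_l'\bar c_l$, where $\kappa'_l$ is the slope of $\kappa_l$. For $l<q$ we have $\bar c_l^{\,*}=(r_l-1)/2$, wherever the counter starts. For $l\ge q$ all slopes are $1/(b-1)$, so only the sum of those digits matters.

By the choice of $\Sigma$, the starting address of a given ramp has the same digit sum in all honest runs. Call the ramp *on time* if $s(x_{t_0})$ is within $b^q/4$ of $s_0+\frac32b^q$, for some multiple $s_0$ of $b^{q+2}$ with that digit sum.

In that case, by (6), the two digits $q,q+1$ of the consecutive integers form each of the values $2,\dots,b-1$ exactly $L$ times. They form the values $1$ and $b$ a total of $L$ times. *Both $1$ and $b$ have digit sum one*, so the mean digit sum does not depend on the precise start.

Ramps in honest runs are on time and have $\bar c_l=\bar c_l^{\,*}$. All honest runs therefore have the same drift in a given window, and any ramp that is on time satisfies

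$$\text{drift}\le\text{honest drift}+(\Lambda_0+\varepsilon_i)/n. \tag{11}$$

Suppose we know only that the digits from some level $l'\ge l_i$ upward have their honest sum throughout the window. Then (11) holds with an additional term $O(b^u(l'-q))$.

**DEFINITION 4.** A fault or slip at time $t$ has as its *rank* the greatest outer $j$ with $\omega_t\ge b^{u_j}$. A frame of rank $j$ that is an $l_j$-node is *exact* if its interior has $b^d-1$ keys of height at least $l_{j-1}$, and these are precisely its marks of rank $j$. Every trial is *$T$-correct*. A $j$-correct trial is *$(j-1)$-correct* if it has no fault or slip of rank $j$ and all its frames of rank $j$ are exact.

For outer $j<T$, faults and slips of rank at most $j$ occur only from the first window to the last window of a frame of rank $j$. Only vertices of that frame exist at those times. For $j\le K'$, a $j$-correct trial is a run.

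It follows by induction that a $j$-correct trial follows edges outside its frames of rank $j$. These frames, and the cells of all higher frames, are nodes of the intended heights. In the higher frames, $\sigma=\sigma'$.

**LEMMA 4.** *In a $j$-correct trial, the total payoff outside the interiors of the frames of rank $j$ is at most its value in an honest run, less half the penalties of the cells there. The honest value is the same for all honest runs.*

*Proof.* In an exact frame, the height and scale of each mark are determined by its place among the $b^d-1$ marks. Apart from $\chi$, their payoffs are therefore fixed. By (5), the interior of a long or short cell, together with its $\chi$, yields $I_l(b^u)$ minus its penalties. The number of these cells is fixed. So is the $\chi$ of a mark closing a subframe, since the last cell is a ramp or a short cell.

Consider a ramp cell with total penalty $\Lambda$. If $\Lambda=0$, its drift is exactly the honest one. If $0<\Lambda\le nb^u$, it is on time by (6), (7) and (9). Since $\Lambda\ge\varepsilon_i/b$, (11) bounds its extra drift by $\Lambda/2$. If $\Lambda>nb^u$, the trivial bound $O(hb^u)$ does the same. $\square$

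Taking $j=0$ shows that all honest runs have a common value $\Gamma_0$.

**LEMMA 5.** *In a $j$-correct trial with $j\ge1$, let $\mathcal F$ be a frame of rank $j$ with loss $\Lambda$. The value of its interior is at most its honest value plus $o(\mu_j)-\Lambda/2$. If $\mathcal F$ is not exact, the bound decreases by a further $\mu_j/2$.*

*Proof.* Apply (5) to $\mathcal F$, in the trial and in an honest run. The term $I_{l_j}(w_{\rm end})$ is the same in both. We must compare the marks and the drift.

**Marks.** The sum of $\eta-l_{j-1}+\frac12$ over marks of rank $j$ is at most the sum of its positive parts over all interior keys. That sum is greatest when the top $d$ levels are full. Thus the marks attain their honest sum if $\mathcal F$ is exact, and fall short by at least $\frac12$ otherwise.

A mark of rank $j$ has other effects, namely the rest of its difference from an ordinary payoff and the change of rate after it. These are $O(h\varepsilon_j)$. All effects of a mark of rank $i<j$ are $O(h\mu_i)$.

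Identify a mark by its frame, its side and the number of its cell. There are $\tilde O(n)$ identities, so first occurrences contribute $o(\mu_j)$ by (10). A repetition needs a slip, or an intervening fault at the same scale. Charge it to that slip or fault. A slip receives $O(hn^{-\gamma_1})\omega_t$ and a fault receives $\tilde O(n^{1-\gamma_1})\omega_t$, so repetitions contribute $o(\Lambda)$. The same is true of rate changes at faults.

**Windows.** Their total drift is $\tilde O(b^{u_{j+1}})$. If $\Lambda>nb^{u_{j+1}}$, or if $j$ is not outer, we are done. Assume neither. Ramps in frames of rank below $j-\gamma_2$ contribute $\tilde O(n^{-\gamma_2}b^{u_j})=o(\mu_j)$. Call the other ramps *near*.

Call an address error *negligible* if it is at most $n^{O(1)-\gamma_3}b^{l_j}$, with $O(1)$ independent of $\gamma_3$. By the choice of $\gamma_3$, this is $o(b^q)$ for every near ramp. Write $u(t)$ for the regime of $v_t$. Over any time interval in $\mathcal F$, up to negligible error:

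(A) the address increases by $\sum_t(b/a)^{u(t)}$, if only cells of outer frames are involved;

(B) in all cases, it increases by $O\big(\sum_t(b/a)^{u(t)}\big)$.

These follow from (6) with (7) and (8), respectively. Penalties and slips cause error $n^{O(1)}\Lambda$. Each change of regime causes error $O(\omega_t)$, and these sum to $\tilde O(n)(b^{u_{j+1}}+\Lambda)$ by the count of marks above. Both totals are negligible by (9). So is the effect of moving $\tilde O(n)$ cell boundaries by $O(R)$.

Regimes within a layer differ by at most one. In an honest run, the sum in (A) over a frame of rank $i$ is $b^{l_i}$. Thus (B) bounds the increase over the scheduled interval of any such frame by $O(b^{l_i})$, plus negligible error.

*Case $j=T$.* Outside the three frames of rank $K'+J$, all frames are idle. There $u(t)$ agrees with an honest run except within $O(R)$ of cell boundaries, whatever faults occur. The three frames contribute $O(b^{l_{T-\gamma_2-2}})$, which is $o(b^q)$ for every near ramp. By (A), all near ramps are on time, and (11) applies.

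*Case $j<T$.* The outer frames within $\mathcal F$ form a chain, so the scale first falls and then rises. Let $\omega^*$ be the greatest scale of a fault in $\mathcal F$, or zero if there is none.

Take a near left ramp with $b^u>\omega^*$. No fault precedes it in $\mathcal F$. The trial reaches it through complete left sides, with parameters in $\Sigma$ and with cell lengths within $R$ of those intended. By (A) and the choice of $\Sigma$, the ramp is on time. For a right ramp, argue backward from the end of $\mathcal F$, using the parameters $\sigma'$.

It remains to treat near ramps with $b^u\le\omega^*$. Let $i^*$ be the greatest rank of their frames. We claim that in their windows the digits from level $l_{\min\{i^*+2,\,j\}}$ upward have their honest sum.

If $i^*+2\ge j$, there are no such digits. Otherwise, the first ramp of the frame of rank $i^*+1$ was located in the preceding paragraph. That frame begins at piece number $(\frac12+o(1))b^d$ of its parent. By (B), the address increases by only $O(b^{l_{i^*+1}})$ within it. No carry reaches level $l_{i^*+2}$, which proves the claim.

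Such a ramp in a frame of rank $i$ therefore adds $O(b^ud\,(i^*-i+4))$ to (11). The numbers $b^u$ decrease geometrically from at most $\omega^*$, so the total addition is $O(d\,\omega^*)$. The implied constant depends only on $a$ and $b$, and not on the $\gamma$'s. Choose $\gamma_0$ to make this total at most $\Delta\omega^*/4\le\Lambda/4$.

In both cases, all gains over the honest run total at most $o(\mu_j)+(\frac14+o(1))\Lambda$, against a loss of $\Lambda$. $\square$

*Proof of Theorem 3.* Take a trial that is not honest, and let $j$ be least such that it is $j$-correct.

If $j\ge1$, some frame of rank $j$ is inexact or contains a fault or slip of rank $j$. Such a fault or slip costs at least $\theta b^{u_j}\ge2\mu_j$. By Lemmas 4 and 5, the value is at most $\Gamma_0-\mu_j/3$, less a quarter of all fault charges.

If $j=0$, some cell has a positive penalty. By Lemma 4, the value is at most $\Gamma_0-\varepsilon_1/(2b)$.

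Now restore the edge values. They total $O(\tau k^3)$, plus that much for each fault, so every dishonest trial remains worse than every honest run. The best trial is therefore a run, of value $\Gamma_0$ minus $\tau$ times the minimum clique weight. Both inequalities of Lemma 2 are equalities.

Lemma 2 uses $O(Ma^G)=n^{K+O(1)}$ keys and $n^{K+O(1)}$ operations. Apart from the edge values, all numbers have a common denominator $n^{O(k)}$. Choose $1/\tau=n^{O(k)}$ to be a sufficiently large multiple of it, and multiply all weights by $1/\tau$. They now have the form $p^0+\Phi y$, and their sum is independent of $y$.

Finally apply Lemma 1 with $H=G+h$. Since $b^H\ge n^{K+J}$, its padding reaches every $N$ in the stated range when $k$ is large. $\square$

**9. Conclusion.** For fixed $a$ and $b$, the better of two known dynamic programs, one over intervals and one over addresses, is optimal among $(\min,+)$ circuits up to a factor $N^{o(1)}$. In particular, cubic dependence on $N$ is unavoidable in this model for 2-3-4 trees, while 2-3 trees have exponent exactly $1+\log_23$. Unlike the failure of monotonicity in [6], this difficulty is present without missing-key weights.

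The exponent for unrestricted algorithms remains open. For B-trees with polynomially bounded integer weights, Theorem 2 places it below $\alpha$, and Theorem 3 transfers any further improvement to minimum-weight cliques.
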